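# A SHORT PROOF OF THE NON-ASYMPTOTIC GUARANTEE FOR CORRELATION-AWARE SUPPORT DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Koochakzadeh and Pal proved that thresholding a least squares estimate of the source powers recovers the common support of bounded uncorrelated signals, with an error probability that is exponentially small in the number $L$ of measurement vectors. This paper derives their bound, with the same constants, in a few lines and without quoting any concentration theorem. The idea is to compare the estimation error deterministically with the fluctuations of the normalized matched filter powers. These powers lie in $[0,1]$, so a second order Taylor bound on $e^{-x}$ can replace Hoeffding's inequality. The proof covers complex as well as real measurements.

***Index Terms***— Joint Support Recovery, Multiple Measurement Vectors, Khatri-Rao Product, Matched Filter, Elementary Proofs.

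## 1. INTRODUCTION

Let $\mathbb{F}$ be $\mathbb{R}$ or $\mathbb{C}$, and let the signals $\mathbf{x}[0],\dots,\mathbf{x}[L-1]\in\mathbb{F}^N$ share an unknown support $\mathcal{S}$ of size $K\ge 1$. We wish to find $\mathcal{S}$ after observing

$$\mathbf{y}[l]=\mathbf{A}\mathbf{x}[l]+\mathbf{w}[l],\qquad 0\le l\le L-1, \tag{1}$$

where $\mathbf{A}=[\mathbf{a}_1,\dots,\mathbf{a}_N]\in\mathbb{F}^{M\times N}$ is known and $\mathbf{w}[l]$ is noise.

For uncorrelated sources, this is possible even when $K$ is of order $M^2$ [2]. Koochakzadeh and Pal [1, Theorem 1] gave an explicit error bound in this regime for every finite $L$. Their proof studies the distribution of each coordinate of a least squares estimate, using three lemmas and Hoeffding's inequality [3].

In this paper, the estimator is eliminated before any probability is computed. We show that a wrong decision forces one of $2N$ averages of $[0,1]$-valued variables to fall below its mean by a fixed amount. A two-line calculation bounds the chance of each such shortfall, and the sum of these $2N$ bounds is exactly the bound of [1].

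## 2. SIGNAL MODEL

We work under the hypotheses of [1]:

**(A1)** The $\mathbf{x}[l]$ are i.i.d., with $\mathbb{E}(\mathbf{x}[l]\mathbf{x}[l]^H)=\operatorname{diag}(p_1,\dots,p_N)$. Here $p_i>0$ for $i\in\mathcal{S}$, and $p_i=0$ otherwise.

**(A2)** $\mathbb{E}(\mathbf{x}[l]\mathbf{w}[l]^H)=\mathbf{0}$.

**(A3)** The $\mathbf{w}[l]$ are i.i.d., with $\mathbb{E}(\mathbf{w}[l]\mathbf{w}[l]^H)=\sigma^2\mathbf{I}$ for a known $\sigma^2$.

**(A4)** $\|\mathbf{x}[l]\|_2\le C_x$ and $\|\mathbf{w}[l]\|_2\le C_w$, for constants $C_x,C_w>0$.

**(A5)** The Khatri-Rao product $\mathbf{D}:=\mathbf{A}^*\odot\mathbf{A}$, whose $j$th column is $\operatorname{vec}(\mathbf{a}_j\mathbf{a}_j^H)$, has rank $N$.

As in [1], the measurement vectors $\mathbf{y}[l]$ are understood to be independent. That paper uses this tacitly when it applies Hoeffding's inequality, and Section 5 shows that it cannot be dropped.

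**Remark 1.** *By (A4) and the triangle inequality, $\|\mathbf{y}[l]\|_2\le C_y:=\sigma_{\max}(\mathbf{A})C_x+C_w$.*

**Remark 2.** *By (A1-A3), $\mathbf{R}:=\mathbb{E}(\mathbf{y}[l]\mathbf{y}[l]^H)=\sum_j p_j\mathbf{a}_j\mathbf{a}_j^H+\sigma^2\mathbf{I}$. With $\mathbf{p}=[p_1,\dots,p_N]^T$, this reads*

$$\operatorname{vec}(\mathbf{R}-\sigma^2\mathbf{I})=\mathbf{D}\mathbf{p}. \tag{2}$$

We write $p_{e|\mathcal{S}}$ for the probability that the detector returns a set other than the true support $\mathcal{S}$.

## 3. REVIEW OF EXISTING GUARANTEES AND THEIR PROOFS

1. *Covariance-Based Recovery:* Pal and Vaidyanathan [2] showed that the Khatri-Rao structure in (2) permits supports of size $\mathcal{O}(M^2)$. Khanna and Murthy [4] proved exponential error bounds for Sparse Bayesian Learning with Gaussian sources. Both works analyze detectors other than the one studied here.

2. *Least Squares Thresholding:* The closest work is [1], which contains the only earlier proof of Theorem 1 that we know. It first shows that the estimator is unbiased. It then expands each coordinate as a signed combination of the powers $|\mathbf{a}_j^H\mathbf{y}[l]|^2$, using a Kronecker product and a selection matrix. Finally, it applies Hoeffding's inequality to that combination, and sums over misses and false alarms. Our identity (6) is a centered form of their expansion, which we derive directly.

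3. *Matched Filter Powers:* Ramesh, Murthy and Tyagi [5] detect the support by ranking the averaged matched filter powers, with a fresh random matrix for each measurement vector. They also apply tail bounds to the individual powers.

4. *Lower Tails of Nonnegative Variables:* Maurer [6] gave a simple lower tail bound for sums of nonnegative variables, by the exponential moment method of Bernstein and Chernoff. Lemma 1 below is a special case. Both the bound and its argument are his, and we include the argument in full.

## 4. A DIRECT ANALYSIS OF THE LEAST SQUARES THRESHOLDING DETECTOR

Let $\hat{\mathbf{R}}=\frac1L\sum_l\mathbf{y}[l]\mathbf{y}[l]^H$. By (A5), the matrix $\mathbf{B}=[b_{ij}]:=(\mathbf{D}^H\mathbf{D})^{-1}$ exists and $\mathbf{D}^\dagger=\mathbf{B}\mathbf{D}^H$. Given a threshold $\tau$, the detector of [1] returns

$$\{i:\hat p_i\ge\tau\},\qquad\text{where}\quad \hat{\mathbf{p}}=\mathbf{B}\mathbf{D}^H\operatorname{vec}(\hat{\mathbf{R}}-\sigma^2\mathbf{I}). \tag{3}$$

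We need one preliminary fact. A bar denotes the average over $l=0,\dots,L-1$.

**Lemma 1.** *If $u[0],\dots,u[L-1]\in[0,1]$ are independent with common mean $\mu$, then $\mathbb{P}(\bar u\le\mu-t)\le e^{-Lt^2/2}$ for every $t>0$.*

*Proof.* Taylor's theorem gives $e^{-x}\le 1-x+x^2/2$ for $x\ge0$, and $1+x\le e^x$ for all real $x$. Hence

$$\mathbb{E}\,e^{-tu[l]}\le 1-t\mu+t^2/2\le e^{-t\mu+t^2/2}.$$

By Markov's inequality for $e^{-Lt\bar u}$ and independence,

$$\mathbb{P}(\bar u\le\mu-t)\le e^{Lt(\mu-t)}\prod_{l}\mathbb{E}\,e^{-tu[l]}\le e^{-Lt^2/2}.\qquad\square$$

We can now prove the main result of [1].

**Theorem 1.** *In the model of Section 2, define*

$$p_{\min}=\min_{i\in\mathcal{S}}p_i,\qquad C=\max_i\;C_y^2\sum_{j=1}^N|b_{ij}|\,\|\mathbf{a}_j\|_2^2,\qquad \beta=\frac1{2C^2}.$$

*Then the detector (3) with $\tau=p_{\min}/2$ satisfies*

$$p_{e|\mathcal{S}}\le 2N\,e^{-\beta p_{\min}^2L/4}. \tag{4}$$

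*Proof.* Put $c_j=C_y^2\|\mathbf{a}_j\|_2^2$, which is positive by (A5). Define the normalized matched filter powers and their means by

$$u_j[l]=|\mathbf{a}_j^H\mathbf{y}[l]|^2/c_j,\qquad \mu_j=\mathbb{E}\,u_j[l]=\mathbf{a}_j^H\mathbf{R}\mathbf{a}_j/c_j. \tag{5}$$

By Remark 1 and the Cauchy-Schwarz inequality, $u_j[l]\in[0,1]$.

From (2) and (3), $\hat{\mathbf{p}}-\mathbf{p}=\mathbf{B}\mathbf{D}^H\operatorname{vec}(\hat{\mathbf{R}}-\mathbf{R})$. The $j$th column of $\mathbf{D}$ is $\operatorname{vec}(\mathbf{a}_j\mathbf{a}_j^H)$, so the $j$th entry of $\mathbf{D}^H\operatorname{vec}(\hat{\mathbf{R}}-\mathbf{R})$ is $\mathbf{a}_j^H(\hat{\mathbf{R}}-\mathbf{R})\mathbf{a}_j=c_j(\bar u_j-\mu_j)$. Therefore, for every $i$,

$$|\hat p_i-p_i|=\Big|\sum_{j=1}^N b_{ij}c_j(\bar u_j-\mu_j)\Big|\le C\max_j|\bar u_j-\mu_j|. \tag{6}$$

Each $p_i$ is either $0$ or at least $2\tau$, so a wrong decision requires $|\hat p_i-p_i|\ge\tau$ for some $i$. By (6), one of the $2N$ sequences $u_j[\cdot]$, $1-u_j[\cdot]$ then has an average at least $\tau/C$ below its mean. Lemma 1 applies to each of these sequences, so

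$$p_{e|\mathcal{S}}\le 2N\,e^{-L\tau^2/(2C^2)}=2N\,e^{-\beta p_{\min}^2L/4}.\qquad\square$$

In the notation of [1], $C=\max_i C_z^{(i)}$. Thus $\beta$ is the same constant as there, and (4) is precisely the bound of [1, Theorem 1], which is proved there for $\mathbb{F}=\mathbb{R}$.

**Remark 3.** *The order of the steps is what makes Lemma 1 sufficient. In [1], the powers are combined first, and the combination is placed in $[-C,C]$, an interval of length $2C$. Rescaled to that interval, Lemma 1 would give only a quarter of the exponent in (4). Centering each nonnegative power before combining, as in (6), costs a factor $C$ rather than $2C$, which exactly recovers this loss.*

## 5. AN EXAMPLE

The independence convention of Section 2 is needed for the statement itself, whichever proof is used. Take $M=N=1$ and $\mathbf{A}=1$. Let $\varepsilon,x[0],\dots,x[L-1]$ be independent uniform signs, and set $w[l]=\varepsilon x[l]$. The signal and the noise are each i.i.d., and (A1-A5) hold with $p_1=\sigma^2=1$, but the $y[l]$ are dependent. When $\varepsilon=-1$, every measurement vanishes and $\hat p_1=-1$. Hence $p_{e|\mathcal{S}}\ge1/2$ for all $L$, whereas the right side of (4) tends to zero.

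## 6. CONCLUSION

We proved the support recovery guarantee of Koochakzadeh and Pal with its original exponent and prefactor, for real and complex data and for every support size $1\le K\le N$. Like the original, the proof uses an exponential moment and a union bound. It no longer needs Hoeffding's inequality or the lemma behind it, a separate proof of unbiasedness, or the Kronecker product computation. The deterministic inequality (6) and a Taylor bound take their place.
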